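# Minimax rates for polynomial growth curves in longitudinal data with dropouts and many visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider polynomial growth curves observed on $n$ subjects at $m$ equally spaced visits. The errors are elliptical, with an unknown covariance matrix whose eigenvalues are bounded above. Dropout is missing at random but otherwise unknown, and each subject completes the study with probability at least $1/2$. For bounded, nondegenerate baseline covariates and errors satisfying an anti-concentration condition, we determine the minimax error for the coefficient of $t^d$ up to constants. It is $(nm)^{-1/2}$ for $m\le n$ and $\min(m^d/n^{d+1},m^{-1/2})$ for $m\ge n$. In contrast, $(nm)^{-1/2}$ is attainable for all $m$ if the covariance is known or dropout is completely at random. Thus more visits can make a slope harder to estimate: its minimax error rises from $n^{-1}$ at $m=n$ to $n^{-2/3}$ at $m=n^{4/3}$. The lower bound holds even for normal errors, a covariance within any fixed distance of the identity, and any fixed positive bound on the dropout probability.

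**Keywords:** Cholesky decomposition; dropout; growth curve; minimax lower bound; missing at random

## 1. Introduction

Repeated measurements increase the information that each subject provides about regression coefficients. With $n$ subjects, $m$ visits and weakly dependent errors, one expects an estimation error of order $(nm)^{-1/2}$. When subjects drop out according to their past responses, the usual remedies are to model the covariance [10] or to model the dropout process [13].

Qin and Zhu [11] showed that for elliptical errors neither model is needed. They use the Cholesky decomposition to regress each response on all earlier residuals, and prove root-$n$ asymptotic normality for fixed $m$. The number of regressors grows with the visit number, which raises the question of how far their conclusion extends. Can any method make full use of a long follow-up while leaving both the covariance and the dropout process unspecified?

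The closest work concerns a single missing outcome with many covariates. Robins and Ritov [12] exposed the difficulty caused by an unknown missingness mechanism in nonparametric models. In linear models, least squares imputation is root-$n$ consistent when the dimension is a small enough fraction of $n$ [18]. Celentano and Wainwright [3] obtain consistency with more covariates than subjects, provided the covariance of the covariates is known or can be estimated in operator norm. For complete data with unknown covariance, Kong and Valiant [7] prove lower bounds for estimating the unexplained variance when $n$ is polynomially smaller than the dimension. Recent minimax results [8,14] treat contamination of a completely random missingness mechanism. To our knowledge, none of this work gives the rate for a coefficient shared by all visits. In that problem, each new response supplies information about the coefficient and is also a new variable on which dropout may depend.

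In this paper, we determine this rate, without logarithmic factors, for polynomial growth curves under Conditions (C.1)–(C.3) below. There are three regimes. First, the full rate $(nm)^{-1/2}$ is attainable exactly when $m=O(n)$. Second, in an intermediate range, nothing improves in order on using only a number of initial visits proportional to $n$. Third, for still larger $m$, the error is $m^{-1/2}$ and no longer decreases with $n$.

The main contribution is the lower bound. It combines dropouts on up to $\log_2n$ time scales, whose biases add up to an exact change in one regression coefficient. Its proof needs an indistinguishability bound that is proportional to the bias and remains valid when the dimension is only a constant multiple of $n$.

Section 2 gives the model and Section 3 an estimator. Section 4 states the results, and Section 5 constructs the example behind the lower bound. Section 6 discusses limitations. All proofs are in the Appendix.

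## 2. Models

Let $t_j=j/m$, and consider independent, identically distributed subjects with

$$
Y_{ij}=\sum_{d=0}^{D}t_j^d\,z_i^\top\beta_d+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}
$$

Here $z_i\in\mathbb R^p$ is an observed baseline covariate, $p$ and $D$ are fixed, and $m\ge D+1$. This special case of the linear model in [11] includes a common mean, a treatment effect, a time trend and a treatment-by-time interaction.

The error vector $\epsilon_i$ is independent of $z_i$ and elliptical with positive definite covariance $\Sigma$. Thus $\epsilon_i=\Gamma\xi_i$, where $\Gamma$ is the lower triangular Cholesky factor of $\Sigma$ and $\xi_i$ is spherically distributed with identity covariance.

The indicator $R_{ij}$ records whether $Y_{ij}$ is observed, and $1=R_{i1}\ge\dots\ge R_{im}$. Dropout is missing at random (MAR):

$$
P(R_{ij}=1\mid R_{i,j-1}=1,z_i,Y_i)\ \text{ is a function of }\ (z_i,Y_{i1},\dots,Y_{i,j-1}). \tag{2}
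$$

These functions, the matrix $\Sigma$ and the law of $\xi_i$ are unknown.

Fix $d\in\{0,\dots,D\}$ and a unit vector $e\in\mathbb R^p$. The target is $\varphi=e^\top\beta_d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semidefinite order, and TV for total variation distance.

## 3. Proposed method

Put $\mu_j=\sum_{d'=0}^Dt_j^{d'}e^\top\beta_{d'}$. For $D+1\le L\le m$, define $g_L\in\mathbb R^L$ so that $g_L^\top y$ is the coefficient of $t^d$ in the least squares polynomial of degree at most $D$ fitted to $(t_j,y_j)_{j\le L}$. In particular, $g_L^\top(\mu_1,\dots,\mu_L)^\top=\varphi$.

By the *smallest weights* satisfying given linear constraints we mean those minimizing $\max_i|w_i|$, with ties broken by Euclidean norm. If the constraints are infeasible, we take $w=0$. Let $L=\min(m,\lfloor c_0n\rfloor)$, with $c_0$ the constant of Lemma 3 in the Appendix.

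**Step 1.** Successively for $j=1,\dots,L$, take the smallest weights supported on $\{i:R_{ij}=1\}$ with

$$
\sum_iw_{ij}z_i=e,\qquad \sum_iw_{ij}Y_{ij'}=\hat\mu_{j'}\quad(j'<j), \tag{3}
$$

and set $\hat\mu_j=\sum_iw_{ij}Y_{ij}$. Let $\hat\varphi_1=g_L^\top(\hat\mu_1,\dots,\hat\mu_L)^\top$.

**Step 2.** Take the smallest weights supported on $\{i:R_{im}=1\}$ with $\sum_iw_iz_i=e$. Let $\hat\varphi_2=\sum_iw_i\,g_m^\top Y_i$.

**Step 3.** Report $\hat\varphi=\hat\varphi_1$ if $m^{2d+1}\le n^{2d+2}$, and $\hat\varphi=\hat\varphi_2$ otherwise.

**Remark 1.** Step 1 is a version of sequential regression for monotone data [1,11], with least squares replaced by balancing weights in the spirit of [16,19]. It corrects for dropout but uses only the early visits. Step 2 uses all visits and accepts the dropout bias.

## 4. Asymptotic properties

Fix $\lambda\in(0,1]$ and $\tau\in(0,1/10]$. Let $\mathcal P$ be the class of models from Section 2 satisfying the following conditions.

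**(C.1)** The covariate has a fixed distribution with $\|z_i\|\le1$ and $E(z_iz_i^\top)\succeq\lambda I$.

**(C.2)** $\Sigma\preceq2I$ and $\sup_yP(|\xi_{i1}-y|\le\tau)\le1/8$.

**(C.3)** $P(R_{im}=1\mid z_i)\ge1/2$.

The second part of (C.2) holds for normal errors. For small enough $\tau$, it also holds for multivariate $t$ errors with any fixed degrees of freedom above two. Define

$$
r_d=\begin{cases}
(nm)^{-1/2},& m\le n,\\
m^d/n^{d+1},& n\le m\le n^{(2d+2)/(2d+1)},\\
m^{-1/2},& m\ge n^{(2d+2)/(2d+1)}.
\end{cases}
$$

For $\eta\in(0,1/2]$, let $\mathcal G_\eta\subset\mathcal P$ consist of the models with normal errors and

$$
(1-\eta)I\preceq\Sigma\preceq(1+\eta)I,\qquad P(R_{im}=1\mid z_i)\ge1-\eta .
$$

**Theorem 1.** *There are $c>0$ and $n_0$, depending only on $D$ and $\eta$, such that the following hold for all $n\ge n_0$, all $m\ge D+1$ and every estimator $\tilde\varphi$.*

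*(a) $\sup_{\mathcal G_\eta}P(|\tilde\varphi-\varphi|\ge c\,r_d)\ge3/8$.*

*(b) On the subclass of $\mathcal G_\eta$ where $P(R_{im}=1\mid z_i,Y_i)\ge1-\eta$ almost surely, the same holds with $r_d$ replaced by $r_d/\log n$.*

**Theorem 2.** *There are $C$ and $n_0$, depending only on $D,p,\lambda,\tau$, such that for all $n\ge n_0$ and $m\ge D+1$ the estimator of Section 3 satisfies*

$$
\sup_{\mathcal P}P(|\hat\varphi-\varphi|>C\,r_d)\le1/4 .
$$

Define the minimax error over a class as the infimum of the error bounds that some estimator can guarantee with probability at least $3/4$ throughout the class. By the two theorems, it has order $r_d$ over both $\mathcal P$ and $\mathcal G_\eta$. Theorem 1(b) shows that the polynomial loss is not caused by small observation probabilities.

The following standard comparison shows that the loss requires both an unknown covariance and response-dependent dropout.

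**Proposition 1.** *Assume (C.1)–(C.3). Suppose also that (i) $R_i$ is independent of $\epsilon_i$ given $z_i$, or (ii) $\Sigma$ is known. Then some estimator satisfies the conclusion of Theorem 2 with $(nm)^{-1/2}$ in place of $r_d$.*

Table 1. Orders of the error.

| Number of visits $m$ | $n$ | $n^{4/3}$ | $n^2$ |
|---|---|---|---|
| Rate in Proposition 1 | $n^{-1}$ | $n^{-7/6}$ | $n^{-3/2}$ |
| Minimax error, level ($d=0$) | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| Minimax error, slope ($d=1$) | $n^{-1}$ | $n^{-2/3}$ | $n^{-1}$ |

**Remark 2.** The increase in the last row cannot be avoided by keeping an evenly spaced subset of the visits. Dropout may depend on the discarded responses, so the thinned data need not satisfy (2).

## 5. A least favourable example

### 5.1. One dropout time

Fix an integer $k\ge1$ and numbers $\rho\in(0,1/14]$, $\gamma\in(0,1]$, $|a|\le\rho$ and $|x|\le1$. Later, $x$ will be $e^\top z_i$. With $A_0,\dots,A_k,N$ independent standard normal, put

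$$
W_h=A_h+\rho A_{h-1}\quad(1\le h\le k),\qquad V=aA_k+N.
$$

Given these variables, let $T$ be Bernoulli with success probability $\exp\{-\gamma(A_0-x)^2/2\}$. We regard $W=(W_1,\dots,W_k)$ as the past, and $V$ as a future response seen only if $T=1$.

This mechanism is not MAR. However, every such model has a MAR counterpart with the same observed-data law [9]. Our success probability is chosen so that the counterpart is exactly normal, with a shifted mean.

**Lemma 1.** *Let $v=(\sum_{h=0}^k\rho^{2h})^{-1}$ and*

$$
\theta=a(-\rho)^k\frac{\gamma v}{1+\gamma v}. \tag{4}
$$

*There is a variable $\tilde V$ such that:*

1. *$T$ and $\tilde V$ are independent given $W$;*
2. *$(W,T,T\tilde V)$ has the same law as $(W,T,TV)$;*
3. *$(W,\tilde V-\theta x)$ is centred normal, with a covariance that does not depend on $x$ and has eigenvalues in $[1-7\rho,1+7\rho]$.*

*Moreover, $P(T=0)\le\gamma$ and $|a|\le3|\theta|/(\rho^k\gamma)$.*

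We next hide each $W_h$ among $q$ responses. For unit vectors $u_h\in\mathbb R^q$ and further independent standard normal vectors $G_h$, set

$$
U_h=W_hu_h+(I-u_hu_h^\top)G_h,\qquad U=(U_1,\dots,U_k)\in\mathbb R^{kq}.
$$

Draw $u_1,\dots,u_k$ independently and uniformly from the sphere. Using these same directions, generate $n$ independent subjects with given values $x_1,\dots,x_n\in[-1,1]$. Let $Q_a$ be the joint law of their observations $(U,T,TV)$, averaged over the directions.

**Lemma 2.** *There is a universal constant $C_0$ such that, whenever $\zeta=C_0\sqrt{n/q}\le1/4$,*

$$
\mathrm{TV}(Q_a,Q_{-a})\le5\sqrt n\,|a|\,\zeta^k+(3k+2)\exp(-n/2).
$$

Thus each link between the dropout indicator and the future response reduces the bound by a factor of order $\sqrt{n/q}$. The idea of hiding a functional behind an unknown, well-conditioned covariance appears in [7]. Our proof uses decay of correlations in log-concave measures, an idea from statistical mechanics [2,5].

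### 5.2. All time scales together

A bias in a single block of visits would conflict with the polynomial mean in the other blocks. We therefore use one copy of Section 5.1 for each dyadic block.

Set $\rho=\eta/7$, $k=2d+4$, $K=\lceil16C_0^2\rceil$, and

$$
L_*=\max\{8kKn,\ mn^{-1/(2d+1)}\},\qquad J=\max\{0,\lfloor\log_2(m/L_*)\rfloor\}.
$$

Then $J\le\log_2n$. For $0\le\ell\le J$, let $L_\ell=\lfloor2^{\ell-J}m\rfloor$ and $I_\ell=\{L_{\ell-1}+1,\dots,L_\ell\}$, where $L_{-1}=0$. Let $f_\ell\in\mathbb R^m$ be the normalization of $(t_j^d1\{j\in I_\ell\})_j$ to unit length.

For $\omega\in(0,\eta]$ and a small constant $c_1>0$, put

$$
\delta=c_1\omega r_d,\qquad \theta_\ell=\delta\Big(\sum_{j\in I_\ell}t_j^{2d}\Big)^{1/2}.
$$

For $1\le\ell\le J$, put

$$
q_\ell=2^\ell Kn,\qquad \gamma_\ell=\frac\omega5\big(2^{-\ell}+2^{-(J-\ell)/2}\big),
$$

and let $a_\ell$ solve (4) with $\theta=\theta_\ell$ and $\gamma=\gamma_\ell$. The Appendix verifies that $|a_\ell|\le\rho$. Note that $\sum_\ell\gamma_\ell\le\omega$.

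For $1\le\ell\le J$ we have $|I_{\ell-1}|\ge2^{\ell-2}L_*-1\ge kq_\ell+1$. Hence we can fix $kq_\ell$ orthonormal vectors supported on $I_{\ell-1}$ and orthogonal to $f_{\ell-1}$. Complete all these vectors, together with $f_0,\dots,f_J$, to an orthonormal basis of $\mathbb R^m$ in which every vector is supported on one block.

Given a sign $\sigma=\pm1$ and $x=e^\top z$, generate a subject as follows. For each $1\le\ell\le J$, take an independent triple $(U^{(\ell)},T^{(\ell)},\tilde V^{(\ell)})$ from Section 5.1, with parameters $(q_\ell,\gamma_\ell,\sigma a_\ell)$ and its own directions. The coordinates of $Y$ in our basis are:

- along $f_0$, an independent $N(\sigma\theta_0x,1)$ variable;
- along $f_\ell$ for $\ell\ge1$, the variable $\tilde V^{(\ell)}$;
- along the $kq_\ell$ chosen vectors in $I_{\ell-1}$, the entries of $U^{(\ell)}$;
- along the remaining vectors, independent standard normal variables.

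The subject leaves after visit $L_{\ell-1}$, where $\ell$ is the first index with $T^{(\ell)}=0$. If there is no such index, the subject completes the study.

Since $\sum_\ell\theta_\ell f_\ell=\delta(t_j^d)_j$, we have $E(Y_j\mid z)=\sigma\delta\,t_j^d\,e^\top z$. Thus $\varphi=\sigma\delta$, and Theorem 1 follows once we show that the data cannot reliably determine $\sigma$.

## 6. Discussion and future work

For model (1) under (C.1)–(C.3), the freedom from covariance and dropout models found in [11] costs nothing in rate while $m=O(n)$. Once $m/n\to\infty$, it has an unavoidable cost. This does not conflict with the theorem in [11], where $m$ is fixed.

The lower bound uses uncontaminated normal data, so it applies to robust and non-robust estimators alike. The estimator in Section 3 serves to show that the bound is sharp and is not resistant to gross outliers. We have not determined the rate under contamination or for general time-varying covariates. The covariance matrices in our example are not constrained to be stationary, and it would be useful to know whether stationarity alone restores the rate $(nm)^{-1/2}$.

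## Appendix. Proofs

We use three published facts.

**(F1)** If a probability density on a Euclidean ball is proportional to $\exp(-\Phi)$ with $\nabla^2\Phi\succeq I/2$, then $\operatorname{var}f\le2E\|\nabla f\|^2$ for smooth $f$. This follows from the Brascamp–Lieb inequality [2].

**(F2)** A standard normal vector in $\mathbb R^n$ has norm at most $2\sqrt n$ except with probability at most $\exp(-n/2)$. For $q'\ge n$, the singular values of an $n\times q'$ standard normal matrix lie in $[\sqrt{q'}-2\sqrt n,\sqrt{q'}+2\sqrt n]$ except with probability at most $2\exp(-n/2)$ [4].

**(F3)** For a class of sets of VC dimension $\nu\ge1$, the empirical measure of $n$ independent observations from $P$ satisfies $E\sup|P_n-P|\le C\sqrt{\nu/n}$, with $C$ universal [15, Theorem 8.3.23].

### Proof of Lemma 1

The linear map $(A_0,\dots,A_k)\mapsto W$ has kernel spanned by $(1,-\rho,\dots,(-\rho)^k)$. Hence $A_0\mid W\sim N(M,v)$, where $M$ is linear in $W$, $M\sim N(0,1-v)$, and $1-\rho^2\le v\le1$. Telescoping gives

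$$
H:=\sum_{h=1}^k(-\rho)^{k-h}W_h=A_k-(-\rho)^kA_0 .
$$

Let $N'$ be a new independent standard normal variable. By completing the square, the law of $A_0$ given $W$ and $T=1$ equals the law, given $W$, of

$$
\tilde A=\frac{M+\gamma vx}{1+\gamma v}+\Big(\frac v{1+\gamma v}\Big)^{1/2}N'.
$$

Define $\tilde V=a\{H+(-\rho)^k\tilde A\}+N$. Properties 1 and 2 follow because $(N,N')$ is independent of $(A_0,\dots,A_k,T)$.

We have $E\tilde V=\theta x$, and the centred normal vector $(W,\tilde V-\theta x)$ does not involve $x$. It differs from the standard normal vector $(A_1,\dots,A_k,N)$ by

$$
\big(\rho A_0,\dots,\rho A_{k-1},\ a\{H+(-\rho)^k(\tilde A-E\tilde A)\}\big).
$$

Since $\operatorname{var}\tilde A\le1$, every unit projection of this difference has standard deviation at most $\rho+\rho(1+2\rho)\le3\rho$. The eigenvalues therefore lie in $[(1-3\rho)^2,(1+3\rho)^2]\subset[1-7\rho,1+7\rho]$.

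Finally, $P(T=0)\le\gamma E(A_0-x)^2/2\le\gamma$, and $\gamma v/(1+\gamma v)\ge\gamma/3$. ∎

### Proof of Lemma 2

In this proof, $A_h,W_h,N,V\in\mathbb R^n$ collect the values of all subjects, and $U_h$ is the corresponding $n\times q$ matrix. By taking $C_0$ large, we may assume that $q/n$ exceeds any required universal constant.

*Reduction to Gram matrices.* Let $S_h=U_hU_h^\top$ and $S=(S_1,\dots,S_k)$. The matrices $S_h-W_hW_h^\top$ are independent Wishart matrices with $q-1$ degrees of freedom and identity scale, independent of $(A_0,\dots,A_k,N,T)$.

Given the latter variables, the $U_h$ are independent, and each has a law invariant under right multiplication by orthogonal matrices. So $U_h$ can be generated by multiplying $[S_h^{1/2},0]$ by an independent Haar orthogonal matrix. The indicators $T$ can be generated from $A_0$. Neither operation involves $a$. It is therefore enough to compare the laws of $(A_0,S,V)$ under $a$ and $-a$.

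*Truncation.* Let $\mathbb B$ be the centred ball of radius $2\sqrt n$ in $\mathbb R^n$, and let $\mathcal E$ be the event

$$
A_h\in\mathbb B\ \ (0\le h\le k),\qquad\|V\|\le3\sqrt n,\qquad\|S_h/q-I\|\le18\sqrt{n/q}\ \ (1\le h\le k).
$$

Apply (F2) to $A_0,\dots,A_k,N$ and to the Wishart matrices. When all those bounds hold, $\|V\|$ and $\|W_h\|$ are at most $3\sqrt n$, and

$$
\|S_h-qI\|\le1+4\sqrt{nq}+4n+9n\le18\sqrt{nq}.
$$

Thus $P(\mathcal E^c)\le(3k+2)\exp(-n/2)$.

Changing the signs of $a$ and of all the $A_h$ leaves $S$, $V$ and $\mathcal E$ unchanged. Hence $P(\mathcal E)$ and the law of $(S,V)$ given $\mathcal E$ are the same under $a$ and $-a$. It remains to show that the two laws of $A_0$ given $(S,V)$ and $\mathcal E$ are within $5\sqrt n|a|\zeta^k$ in total variation.

*The conditional density.* The Wishart density [17] at $S_h-ww^\top$ is, as a function of $w$, proportional to $\exp\Psi_h(w)$, where

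$$
\Psi_h(w)=\frac{\|w\|^2}2+\frac{q-n-2}2\log(1-s),\qquad s=w^\top S_h^{-1}w .
$$

Its Hessian is

$$
\nabla^2\Psi_h(w)=I-(q-n-2)\left\{\frac{S_h^{-1}}{1-s}+\frac{2S_h^{-1}ww^\top S_h^{-1}}{(1-s)^2}\right\}.
$$

On $\mathcal E$ and for $\|w\|\le3\sqrt n$, we have $qS_h^{-1}=I+O(\sqrt{n/q})$, $s=O(n/q)$ and $q\|S_h^{-1}w\|^2=O(n/q)$, with universal constants. Consequently, for $C_0$ large enough,

$$
\|\nabla^2\Psi_h(w)\|\le\zeta\qquad\text{for }\|w\|\le3\sqrt n. \tag{5}
$$

For $\alpha\in\mathbb B$ and $y\in\mathbb R^n$, define $F_k(\alpha,y)=a\,y^\top\alpha-a^2\|\alpha\|^2/2$ and, recursively,

$$
F_{h-1}(\alpha,y)=\log\int_{\mathbb B}\exp\Big\{-\frac{\|\alpha'\|^2}2+\Psi_h(\alpha'+\rho\alpha)+F_h(\alpha',y)\Big\}\,d\alpha'. \tag{6}
$$

Let $\pi_t$ have density proportional to $\exp\{-\|\alpha\|^2/2+F_0(\alpha,tV)\}$ on $\mathbb B$. Integrating out $A_k,\dots,A_1$ shows that the two conditional laws of $A_0$ are $\pi_1$ and $\pi_{-1}$.

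*Contraction along the chain.* We claim that, for all $\alpha\in\mathbb B$ and all $y$,

$$
\nabla_\alpha^2F_h\preceq I/4,\qquad\|\nabla_\alpha\nabla_yF_h\|\le|a|\,\zeta^{k-h}. \tag{7}
$$

This is immediate for $h=k$. Suppose it holds for $h$. By (5) and $\zeta\le1/4$, the normalized integrand in (6) satisfies the hypothesis of (F1). Differentiating under the integral, with moments taken under that density, gives

$$
\nabla_\alpha^2F_{h-1}=\rho^2E\nabla^2\Psi_h+\rho^2\operatorname{cov}(\nabla\Psi_h)\preceq\rho^2(\zeta+2\zeta^2)I\preceq I/4
$$

and

$$
\nabla_\alpha\nabla_yF_{h-1}=\rho\operatorname{cov}(\nabla\Psi_h,\nabla_yF_h).
$$

As functions of $\alpha'$, the two vectors in the last covariance are Lipschitz with constants $\zeta$ and $|a|\zeta^{k-h}$. By Cauchy–Schwarz and (F1), the mixed derivative has norm at most $2\rho|a|\zeta^{k-h+1}$. Since $2\rho\le1$, this proves (7).

*Conclusion.* By (7), (F1) applies to each $\pi_t$. For any Borel set $\mathcal A$,

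$$
\Big|\frac d{dt}\pi_t(\mathcal A)\Big|
=\Big|\operatorname{cov}_{\pi_t}\big(1_{\mathcal A},V^\top\nabla_yF_0(\alpha,tV)\big)\Big|
\le\frac12\sqrt2\,\|V\|\,|a|\zeta^k .
$$

Integration over $[-1,1]$ gives $\mathrm{TV}(\pi_1,\pi_{-1})\le3\sqrt{2n}\,|a|\zeta^k\le5\sqrt n\,|a|\zeta^k$. ∎

### Proof of Theorem 1

We use the construction of Section 5.2. Constants $C$ depend only on $D$ and $\eta$, and not on $\omega$ or $c_1$.

*Sizes of the parameters.* Put $\Lambda=\min\{m,\max(n,mn^{-1/(2d+1)})\}$. Then

$$
mr_d^2=\frac{(m/\Lambda)^{2d+1}}n\le1,\qquad 2^{-J}m\le\min(m,2L_*)\le16kK\Lambda .
$$

Also $\theta_\ell^2\le\delta^2L_\ell^{2d+1}/m^{2d}\le\delta^2m\,2^{-(J-\ell)(2d+1)}$. It follows that

$$
\theta_\ell\le c_1\omega\,2^{-(J-\ell)/2},\qquad \sqrt n\,\theta_\ell\le Cc_1\omega\,2^{\ell(d+1/2)}. \tag{8}
$$

By (4), $|a_\ell|\le3\theta_\ell/(\rho^k\gamma_\ell)$. Combine the first bound in (8) with $\gamma_\ell\ge\omega2^{-(J-\ell)/2}/5$, and the second with $\gamma_\ell\ge\omega2^{-\ell}/5$. This gives

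$$
|a_\ell|\le15c_1\rho^{-k},\qquad\sqrt n\,|a_\ell|\le Cc_12^{\ell(d+3/2)}. \tag{9}
$$

In particular, $|a_\ell|\le\rho$ when $c_1$ is small enough.

*Membership in $\mathcal G_\eta$.* Fix $\sigma$ and all the directions. By Lemma 1, model (1) holds with $\beta_d=\sigma\delta e$ and all other coefficients zero. The errors are normal and independent of $z$, and their covariance has eigenvalues in $[1-\eta,1+\eta]$.

Given $(z,Y)$, the indicators $T^{(\ell)}$ are independent. By property 1 of Lemma 1, the conditional law of $T^{(\ell)}$ depends only on $(z,W^{(\ell)})$. Since $W_h=u_h^\top U_h$, the vector $W^{(\ell)}$ is a function of the responses in $I_{\ell-1}$. These precede the dropout decision, so (2) holds. Given $z$, the dropout probability is at most $\sum_\ell\gamma_\ell\le\eta$.

*Indistinguishability.* Let $\bar P_\sigma$ be the law of the observed sample, averaged over independent uniform directions. Condition on the covariates, whose law does not depend on $\sigma$.

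For $\ell\ge1$, block $I_\ell$ is observed only if $T^{(\ell)}=1$. So the observed data are a fixed function of the $f_0$ coordinates, the triples $(U^{(\ell)},T^{(\ell)},T^{(\ell)}\tilde V^{(\ell)})$, and the remaining standard normal coordinates. These collections are independent. By property 2 of Lemma 1, the $\ell$th collection of triples has law $Q_{\sigma a_\ell}$.

Lemma 2 applies with $\zeta\le2^{-\ell/2}/4$. The two laws of the $f_0$ coordinates are within $\sqrt n\,\theta_0$ in total variation. Using (8), (9) and $k=2d+4$, we obtain

$$
\begin{aligned}
\mathrm{TV}(\bar P_+,\bar P_-)&\le\sqrt n\,\theta_0+Cc_1\sum_{\ell=1}^J2^{\ell(d+3/2)}2^{-\ell(d+2)}+J(3k+2)\exp(-n/2)\\
&\le Cc_1+(3k+2)\exp(-n/2)\log_2n .
\end{aligned}
$$

This is at most $1/8$ for small $c_1$ and large $n$.

*Part (a).* Take $\omega=\eta$. The events $\{|\tilde\varphi-\delta|<\delta\}$ and $\{|\tilde\varphi+\delta|<\delta\}$ are disjoint, so

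$$
\max_\sigma\bar P_\sigma(|\tilde\varphi-\sigma\delta|\ge\delta)\ge\frac{1-\mathrm{TV}(\bar P_+,\bar P_-)}2\ge\frac38 . \tag{10}
$$

A supremum over $\mathcal G_\eta$ is at least the average over directions, which proves (a).

*Part (b).* Take $\omega=\eta/(2\log n)$. With $M$ as in the proof of Lemma 1,

$$
P(T^{(\ell)}=0\mid z,W^{(\ell)})\le\frac{\gamma_\ell}2\{v+(M-x)^2\}\le\gamma_\ell(3/2+M^2).
$$

Since $\operatorname{var}M\le1/4$, we have $P(M^2>\log n)\le2n^{-2}$. For $n\ge5$, all $nJ$ conditional dropout probabilities are therefore at most their respective bounds $2\gamma_\ell\log n$, except with probability at most $2J/n$.

Truncate the conditional dropout probabilities at these bounds. The resulting mechanism is MAR and satisfies $P(R_{im}=1\mid z_i,Y_i)\ge1-\eta$. By coupling, each $\bar P_\sigma$ changes by at most $2J/n$ in total variation. For large $n$ the two mixtures remain within $1/4$, so (10) still holds. ∎

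### Proof of Theorem 2

The following lemma uses the small-ball method of [6]. Write $\xi_i^{(L)}=(\xi_{i1},\dots,\xi_{iL})^\top$.

**Lemma 3.** *Under (C.1)–(C.3), there are positive $B,c_0,n_0$, depending only on $p,\lambda,\tau$ and with $B^2c_0\le1/12$, such that the following holds. If $n\ge n_0$ and $L\le\min(m,c_0n)$, then with probability at least $11/12$,*

$$
\frac Bn\sum_iR_{im}\,\big|b_0^\top z_i+b_1^\top\xi_i^{(L)}\big|\ge2\quad\text{for all unit }(b_0,b_1)\in\mathbb R^{p+L}. \tag{11}
$$

*Proof.* Put $\kappa=\tau\sqrt\lambda/16$ and $Z=b_0^\top z_i+b_1^\top\xi_i^{(L)}$. By sphericity, $b_1^\top\xi_i^{(L)}$ has the law of $\|b_1\|\xi_{i1}$. If $\|b_1\|\ge\sqrt\lambda/16$, then (C.2) gives $P(|Z|\le\kappa\mid z_i)\le1/8$.

Otherwise $\|b_0\|^2\ge1/2$, so $E(b_0^\top z_i)^2\ge\lambda/2$. Since $|b_0^\top z_i|\le1$, the event $|b_0^\top z_i|\ge\sqrt\lambda/2$ has probability at least $\lambda/4$. On this event, Chebyshev's inequality gives

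$$
P(|Z|\le\kappa\mid z_i)\le P\big(|b_1^\top\xi_i^{(L)}|\ge\sqrt\lambda/4\big)\le1/16 .
$$

In both cases, (C.3) yields $P(R_{im}=1,|Z|>\kappa)\ge3\lambda/32$.

Each such event is a fixed set intersected with a union of two half-spaces, so the class has VC dimension $O(p+L)$. Take $c_0$ small and $n_0$ large. By (F3) and Markov's inequality, all the empirical frequencies are at least $\lambda/16$ with probability at least $11/12$. Then (11) holds with $B=32/(\kappa\lambda)$. Finally, decrease $c_0$ so that $B^2c_0\le1/12$. ∎

We next bound $g_L$. The matrices $\{L^{-1}\sum_{j\le L}(j/L)^{d_1+d_2}\}_{0\le d_1,d_2\le D}$ are positive definite for $L\ge D+1$ and converge to the Hilbert matrix. Their inverses are thus uniformly bounded. Rescaling time gives

$$
\|g_L\|^2\le Cm^{2d}/L^{2d+1}. \tag{12}
$$

*The estimator $\hat\varphi_1$.* Take $n_0$ large enough that $L\ge D+1$. Let $\Gamma_L$ be the leading $L\times L$ block of $\Gamma$, and put $\Delta=\Gamma_L^{-1}(\hat\mu_j-\mu_j)_{j\le L}$. Because $\Gamma_L$ is lower triangular, the constraints (3) are equivalent to

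$$
\sum_iw_{ij}\,(z_i,\xi_{i1},\dots,\xi_{i,j-1})=(e,\Delta_1,\dots,\Delta_{j-1}). \tag{13}
$$

When they are feasible, $\Delta_j=\sum_iw_{ij}\xi_{ij}$.

Let $\mathcal F_{j-1}$ be generated by all $z_i$, all $\xi_{ij'}$ with $j'<j$, and all $R_{ij'}$ with $j'\le j$. The weights $w_{ij}$ are $\mathcal F_{j-1}$-measurable. By (2) and spherical symmetry, the variables $\xi_{1j},\dots,\xi_{nj}$ are independent with mean zero given $\mathcal F_{j-1}$. Hence

$$
\Delta_j^*=1\Big\{\max_i|w_{ij}|\le B/n\Big\}\sum_iw_{ij}\xi_{ij}
$$

are martingale differences with $E(\Delta_j^*)^2\le B^2/n$. It follows that

$$
P(\|\Delta^*\|>1)\le\frac{B^2L}n\le\frac1{12},\qquad E(g_L^\top\Gamma_L\Delta^*)^2\le\frac{2B^2}n\|g_L\|^2. \tag{14}
$$

Suppose that (11) holds and $\|\Delta^*\|\le1$. We show by induction that $\Delta=\Delta^*$. As the weights range over $|w_{ij}|\le R_{ij}B/n$, the left side of (13) ranges over a compact convex set. Since $R_{ij}\ge R_{im}$, (11) shows that its support function is at least $2$ in every unit direction. The set therefore contains the ball of radius $2$.

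If $\Delta_{j'}=\Delta_{j'}^*$ for all $j'<j$, the right side of (13) has norm at most $\sqrt2$. So (13) is feasible with $\max_i|w_{ij}|\le B/n$, and $\Delta_j=\Delta_j^*$. This completes the induction.

Now $\hat\varphi_1-\varphi=g_L^\top\Gamma_L\Delta$. By Lemma 3, (12), (14) and Chebyshev's inequality, with probability at least $3/4$,

$$
|\hat\varphi_1-\varphi|\le\frac{Cm^d}{\sqrt n\,L^{d+1/2}}.
$$

Since $L$ has order $\min(m,n)$, this is $O(r_d)$ when $m^{2d+1}\le n^{2d+2}$.

*The estimator $\hat\varphi_2$.* On the event (11), the same support function argument with $b_1=0$ shows that the weights in Step 2 are feasible and satisfy $|w_i|\le B/n$. Then

$$
|\hat\varphi_2-\varphi|=\Big|\sum_iw_i\,g_m^\top\epsilon_i\Big|\le\frac Bn\sum_i|g_m^\top\epsilon_i|. \tag{15}
$$

The right side has expectation at most $\sqrt2B\|g_m\|\le Cm^{-1/2}$. Markov's inequality completes the proof. ∎

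### Proof of Proposition 1

(i) The weights in Step 2 are now independent of the errors. By Lemma 3, they are feasible and bounded by $B/n$ with probability at least $11/12$. Given such weights, $\sum_iw_ig_m^\top\epsilon_i$ has mean zero and variance at most $2B^2\|g_m\|^2/n\le C/(nm)$. Chebyshev's inequality applies.

(ii) Let $\Pi=(t_j^{d'})_{j,d'}$ be the $m\times(D+1)$ time design, and let $\tilde X_{ij}^\top$ be the $j$th row of $(\Gamma^{-1}\Pi)\otimes z_i^\top$. The $j$th entry of $\Gamma^{-1}Y_i$ is available whenever $R_{ij}=1$. Least squares on these entries has error $G^{-1}Z$, where

$$
G=\sum_{i,j}R_{ij}\tilde X_{ij}\tilde X_{ij}^\top,\qquad Z=\sum_{i,j}R_{ij}\tilde X_{ij}\xi_{ij}.
$$

Put $\Omega=n(\Pi^\top\Sigma^{-1}\Pi)\otimes I_p$. By (C.2) and the argument for (12), $\Omega\succeq c\,nmI$. The terms of $Z$ are orthogonal by the martingale property above, so $E(ZZ^\top)\preceq\Omega$.

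On the event (11), Cauchy–Schwarz gives $\sum_iR_{im}z_iz_i^\top\succeq(4n/B^2)I$, and hence $G\succeq(4/B^2)\Omega$. On this event,

$$
\|G^{-1}Z\|^2\le\frac{C}{nm}\,Z^\top\Omega^{-1}Z .
$$

Since $E(Z^\top\Omega^{-1}Z)\le p(D+1)$, Markov's inequality gives the result. ∎
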